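# Sharp order of the admissible step fraction in a ratio-test interior-point algorithm with the square root direction for sufficient LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Darvay, Illés and Majoros analysed a short-step interior-point algorithm (IPA) for sufficient linear complementarity problems (LCPs). In their computations they used a different variant, with a constant barrier update θ and steps that cover a fixed fraction ρ of the distance to the boundary. For the square root direction we determine, up to a factor depending only on θ, the largest handicap for which this variant always converges. It converges from every strictly feasible point, in every dimension, if the handicap is below $(1+\sqrt{1-\rho^2})^2/(4\rho^2)$. Conversely, for all $\theta,\rho\in(0,1)$ we construct an LCP with a P-matrix of handicap at most $C(\theta)/\rho^2$ on which the variant starts on the central path and never reduces the gap below one third of its initial value. The dimension of this example depends on θ and ρ. Thus, for fixed θ, the largest safe step fraction for handicap κ has order $1/\sqrt{1+\kappa}$.

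**Keywords** Interior-point algorithm · Sufficient linear complementarity problem · Algebraic equivalent transformation · Ratio test · Counterexample

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for vectors satisfying

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0.$$

Following Kojima et al. [9], we write $M\in\mathcal P_*(\kappa)$ if

$$\sum_i\big(x_i(M\mathbf x)_i\big)_-\le(1+4\kappa)\sum_i\big(x_i(M\mathbf x)_i\big)_+\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{1}$$

The least such $\kappa\ge0$ is the *handicap* of $M$. It is finite exactly for sufficient matrices [14]. E.-Nagy and Végh [5] defined the *optimized handicap* $\kappa^*(M)$ as the infimum of the handicaps of $DM$ over positive diagonal matrices $D$.

The classical iteration bound for these problems is $O((1+\kappa)\sqrt n\,L)$, where $L$ is the input size [9]. Ma, Végh and Vladu [10] recently showed that $O(n^{9/8}\sqrt{1+\kappa})$ iterations suffice to halve the gap. Darvay [1] obtained new search directions by applying a function φ to the centrality equation, a technique called algebraic equivalent transformation (AET). He used $\varphi(t)=\sqrt t$. Darvay, Illés and Majoros [2] proved the classical bound for $\varphi(t)=t-\sqrt t$.

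The parameters of the algorithm analysed in [2] depend on κ, which is usually unknown. For this reason the implementation in [2, Sect. 4] uses no neighbourhood of the central path. It takes a constant barrier update and moves the fraction $\rho=0.95$ of the way to the boundary. It solved all the test problems, including the Csizmadia problems, whose handicap is exponential in $n$ [3]. We ask how far a convergence guarantee can be extended to this variant.

Related questions have been studied in linear optimization. Kojima, Megiddo and Mizuno [8] gave convergent primal-dual step rules that use only the distances to the boundary. For primal affine scaling, Tsuchiya and Muramatsu [13] proved convergence for step fractions up to 2/3, and Hall and Vanderbei [7] showed that this value is sharp for convergence of the dual estimates. Mascarenhas [11] exhibited convergence of affine scaling to a nonoptimal point for the fraction 0.999. These results do not relate the step fraction to the handicap.

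We obtain such a relation for $\varphi(t)=\sqrt t$. Let $\kappa_{\rm crit}(\theta,\rho)$ be the supremum of those κ for which the variant drives the gap to zero on every $\mathcal P_*(\kappa)$-LCP, of any dimension, from every strictly feasible point. Theorems 1 and 2 give

$$\frac1{4\rho^2}<\frac{\big(1+\sqrt{1-\rho^2}\big)^2}{4\rho^2}\le\kappa_{\rm crit}(\theta,\rho)\le\frac{C(\theta)}{\rho^2}\qquad(0<\theta,\rho<1). \tag{2}$$

In particular, every fraction is safe for $\kappa\le1/4$, while no fixed fraction is safe for all sufficient LCPs.

The counterexample has the form used in the experiments of [2], namely $\mathbf x^0=\mathbf s^0=\mathbf e$ and $\mathbf q=\mathbf e-M\mathbf e$. The convergence theorem needs a bound only on $\kappa^*(M)$. This number is zero for triangular matrices with positive diagonal [5], so the theorem covers the square root runs on the Csizmadia problems.

The construction borrows three ideas. A ring of three inhibiting elements is a standard oscillator, see for example [6]. Repeated folding produces a sawtooth function, as in [12]. Repeating constraints to weight them was used for central paths in [4].

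Section 2 describes the algorithm. Section 3 proves convergence, Sect. 4 gives the counterexample, and Sect. 5 concludes. The Appendix contains the notation and the known results that we use.

## 2 Newton system and the ratio test

### 2.1 The algorithm

At $(\mathbf x,\mathbf s)\in\mathcal F^+$, the AET direction is the solution of

$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mu\,\psi\Big(\frac{\mathbf x\mathbf s}{\mu}\Big),\qquad \psi(t)=\frac{\varphi(1)-\varphi(t)}{\varphi'(t)}. \tag{3}$$

> **Algorithm 1: the ratio-test IPA**
>
> **Input:** a sufficient LCP, $(\mathbf x,\mathbf s)\in\mathcal F^+$, parameters $\theta,\rho\in(0,1)$ and a cap $\bar\alpha\in[\rho,1]$.
>
> **Repeat**
> 1. Set $\mu:=(1-\theta)\mathbf x^T\mathbf s/n$ and solve (3).
> 2. Set $\alpha_{\max}:=\sup\{t:(\mathbf x,\mathbf s)+t(\Delta\mathbf x,\Delta\mathbf s)\ge\mathbf 0\}$ and $\alpha:=\min\{\bar\alpha,\rho\alpha_{\max}\}$.
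> 3. Set $(\mathbf x,\mathbf s):=(\mathbf x,\mathbf s)+\alpha(\Delta\mathbf x,\Delta\mathbf s)$.

The caps $\bar\alpha=1$ and $\bar\alpha=\rho$ give the two usual conventions. We work in exact arithmetic and say that a run *converges* if $\mathbf x^T\mathbf s\to0$. Throughout, $\sigma=1-\theta$ and $\lambda=\sqrt{1-\rho^2}$.

### 2.2 Choice of the transformation and some bounds

For the function analysed in [2], no fraction is safe for all starting points, even at handicap zero.

**Proposition 1** *Let $\varphi(t)=t-\sqrt t$, $n=2$, $M=0$ and $\mathbf q=\mathbf e$. For all parameters there is a point of $\mathcal F^+$ from which Algorithm 1 keeps $\mathbf x\mathbf s/\mu>\mathbf e/4$ and the gap grows geometrically.*

*Proof* Here $\mathbf s=\mathbf e$ throughout. The numbers $t_i=x_i/\mu$ satisfy $t_1+t_2=2/\sigma$. For $1/4<t_1\le1$ we have $t_2>1$, and α is a continuous function of $t_1$, bounded away from zero. Put $t_i'=t_i+\alpha\psi(t_i)$. Since $t+\psi(t)=t/(2\sqrt t-1)\ge1$, we have $t_2'\ge1$.

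The function $t_1t_1'-t_2t_2'$ is negative at $t_1=1$ and tends to $+\infty$ as $t_1\downarrow1/4$. At a root, the step exchanges $x_1$ and $x_2$ and multiplies them by $t_2'/t_1>1$. By symmetry and homogeneity, so does every later step. □

From now on $\varphi(t)=\sqrt t$. Consider one complementary pair $(x,s)$, and put

$$u=\sqrt{xs},\qquad X=x^+/x,\qquad S=s^+/s.$$

By (3) and the ratio test,

$$X,S\ge1-\rho,\qquad X+S=2+\frac{2w}{u},\qquad w=\alpha(\sqrt\mu-u). \tag{4}$$

The pair *blocks* the step if $\min\{X,S\}=1-\rho$. If no pair blocks, then $\alpha\ge\rho$. Since $u^+=u\sqrt{XS}$,

$$u^+\le u+w\ \text{ always},\qquad u^+\le\lambda(u+w_+)\ \text{ if the pair blocks}. \tag{5}$$

The first inequality and $\sqrt{n\mu}=\sqrt\sigma\,\|\mathbf u\|$ give

$$\|\mathbf u^+\|\le\big(1-\alpha(1-\sqrt\sigma)\big)\|\mathbf u\|. \tag{6}$$

So the gap $\|\mathbf u\|^2$ decreases, and a run can fail only if its step lengths are summable.

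## 3 Convergence analysis

**Theorem 1** *Let $\varphi(t)=\sqrt t$, and let $M$ be sufficient with*

$$\kappa^*(M)<\frac{(1+\lambda)^2}{4\rho^2}.$$

*Then Algorithm 1 converges for every $\theta\in(0,1)$ and every starting point in $\mathcal F^+$. The iterates are bounded, and all their accumulation points solve the LCP.*

The hypothesis is equivalent to $1+4\kappa^*(M)<2/(1-\lambda)$. We shall apply (1) to a combination of two consecutive iterates and an accumulation point. The next lemma handles one coordinate.

### 3.1 An inequality for one pair

**Lemma 1** *Let $0<r<1$, $\nu=1-r$, $T>0$, $c=\nu T$ and $0<\varepsilon\le1/2$. Suppose that a pair satisfies (4) with $(1-\varepsilon)c\le w\le c$, and let $0\le x^*\le(1+\varepsilon)x$. Put*

$$Q=(x^+-rx-\nu x^*)(s^+-rs),\qquad G=\frac{\nu}{1+r}\Big[(u^++rT)^2-r^2(u+T)^2\Big].$$

*Then*

$$G\ge Q_+-\frac{1-\lambda}{2(1-\varepsilon)^2}\,Q_-,\qquad (u^+)^2-r^2u^2\ge2ruw-4Q_-. \tag{7}$$

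*Proof* By scaling we may take $x=s=u=1$. Write $U=u^+$ and

$$Q_0=(X-r)(S-r)=U^2-r^2-2r(\nu+w).$$

Then $Q=Q_0-\nu x^*(S-r)$ and $(1+r)G=(U-r)\big(\nu(U+r)+2rc\big)$.

Suppose first that $X,S\ge r$. Then $Q_0\ge Q_+\ge 0$, which gives the second assertion. Put $y=U-r$ and $b=\nu+w$. By $Q_0\ge0$ and (5), we have $0\le y\le b$. Using $c\ge w$,

$$(1+r)(G-Q_0)\ge y(\nu y+2rb)-(1+r)(y^2+2ry-2rb)=2r(b-y)(y+1+r)\ge0 .$$

Now suppose that $\min\{X,S\}=1-a$ with $\nu<a\le\rho$. Whichever of $X,S$ is smaller,

$$-Q\ge(1-\varepsilon)(a-\nu)(a+2w),\qquad -Q_0=(a-\nu)(a+\nu+2w)\le4Q_- .$$

This gives the second assertion. The first is clear if $U\ge r$, so let $U<r$. Since $U^2=(1-a)(1+a+2w)\ge1-a^2$,

$$r-U\le1-\sqrt{1-a^2}-\nu\le\frac{1-\sqrt{1-a^2}}{a}\,(a-\nu).$$

Moreover, $a(a+2w)=1-U^2+2w\ge\nu(1+r)+2w$. Hence

$$\nu(U+r)+2rw\le2r(\nu+w)\le\frac{1+r}2\,a(a+2w).$$

Multiplying these bounds and using $c\le w/(1-\varepsilon)$, we obtain

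$$-G\le\frac{1-\lambda}{2(1-\varepsilon)}(a-\nu)(a+2w)\le\frac{1-\lambda}{2(1-\varepsilon)^2}\,Q_- .\qquad\square$$

### 3.2 Proof of Theorem 1

Apply (1) to $\mathbf x-\mathbf x^0$, with κ the handicap of $M$. Since $(x_i-x_i^0)(s_i-s_i^0)\le x_is_i+x_i^0s_i^0$, we get

$$\mathbf x^T\mathbf s^0+\mathbf s^T\mathbf x^0\le(1+4\kappa)\big(\mathbf x^T\mathbf s+(\mathbf x^0)^T\mathbf s^0\big).$$

By (6), the iterates $\mathbf z^k=(\mathbf x^k,\mathbf s^k)$ are therefore bounded.

Suppose that the gap has a positive limit. Then $\sum\alpha_k<\infty$, and $\mu_k$ has a positive limit. Define

$$c_k=\alpha_k\sqrt{\mu_k},\qquad T_k=\sum_{j\ge k}c_j,\qquad r_k=T_{k+1}/T_k,\qquad \nu_k=1-r_k.$$

As $T_k\to0$, we have $\sum\nu_k=\infty$. We usually omit the index $k$.

By (A1) of the Appendix, the products $\Delta x_i\Delta s_i$ are bounded. Together with (3), this gives

$$|\Delta x_i|/x_i+|\Delta s_i|/s_i=O(1/u_i),\qquad |(u_i^+)^2-u_i^2|=O(\alpha u_i+\alpha^2).$$

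The second estimate implies $|u_i^+-u_i|=O(c)$, so each $u_i$ converges. Let $J=\{i:u_i\to0\}$. This set is nonempty, since otherwise the first estimate would bound α away from zero. For $i\in J$ we have $u_i=O(T)$. For $i\notin J$, the pair $(x_i,s_i)$ has a positive limit $(x_i^\infty,s_i^\infty)$.

Choose $D=\operatorname{diag}(\mathbf d)$ with $\mathbf d>\mathbf 0$, and $\varepsilon\in(0,1/2]$, so that $DM$ satisfies (1) with a factor

$$K<K':=\frac{2(1-\varepsilon)^2}{1-\lambda}$$

in place of $1+4\kappa$. The potential

$$\Phi=\sum_{i\in J}d_i\big[(1+u_i/T)^2-1\big]$$

is positive and bounded. We show that, for some $\eta>0$ and all large $k$,

$$\Phi^+\ge(1+\eta\nu)\Phi. \tag{8}$$

This contradicts $\sum\nu_k=\infty$.

Two cases are immediate.

- If $r\le(1-\rho)/2$, then $u_i^+\ge(1-\rho)u_i$ gives $\Phi^+\ge2\Phi$.
- Suppose that $u_i\le(1-\rho)c/2$ for all $i\in J$. For large $k$ we have $w_i\ge c/2$ on $J$, so $(u_i^+)^2\ge(1-\rho)u_i(u_i+w_i)\ge u_i^2$. Thus $\Phi^+\ge\Phi/r$.

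It remains to treat the indices $k$ with

$$r>(1-\rho)/2,\qquad \max_{i\in J}u_i>(1-\rho)c/2. \tag{9}$$

For every large $k$ there is an accumulation point $\mathbf z^*$, depending on $k$, with $\mathbf z^*\le(1+\varepsilon)\mathbf z^k$. Otherwise, the limit of a convergent subsequence of exceptional iterates would give a contradiction. The vector

$$\mathbf z^{k+1}-r\mathbf z^k-\nu\mathbf z^*=(\mathbf z^{k+1}-\mathbf z^k)-\nu(\mathbf z^*-\mathbf z^k)$$

has the form $(\mathbf y,M\mathbf y)$. Let $Q_i=y_i(M\mathbf y)_i$.

For $i\notin J$, consider the linear functional $\Lambda(\mathbf z)=x_i/x_i^\infty+s_i/s_i^\infty$. By (4) and the boundedness of $\Delta x_i,\Delta s_i$, there is a constant $m_i$ with $\Lambda(\mathbf z^{k+1}-\mathbf z^k)=(m_i+o(1))c$. Summation gives $\Lambda(\mathbf z^*-\mathbf z^k)=(m_i+o(1))T$. Hence $\Lambda(\mathbf y,M\mathbf y)=o(c)$, and the inequality $4ab\le(a+b)^2$ gives $(Q_i)_+=o(c^2)$.

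Put $P=\sum_Jd_i(Q_i)_+$. Inequality (1) for $DM$ now yields

$$\sum_Jd_i(Q_i)_-\le KP+o(c^2).$$

For $i\in J$ we have $x_i^*s_i^*=0$. Thus Lemma 1 applies, after exchanging $x_i$ and $s_i$ if necessary, and

$$\sum_Jd_iG_i\ge(1-K/K')P-o(c^2).$$

We claim that $\sum_Jd_iG_i\ge\eta'c^2$ for some $\eta'>0$ and all large $k$ satisfying (9). If not, then along a subsequence $\sum_Jd_iG_i\le o(c^2)$, and hence $P=o(c^2)$. It follows that $Q_i=o(c^2)$ and $G_i\ge-o(c^2)$ for all $i\in J$.

Take $i\in J$ with the largest $u_i$. By (7) and (9), eventually $(u_i^+)^2-r^2u_i^2\ge ru_ic/2$. Also $u_i^++ru_i\le2u_i+c=O(u_i)$. Therefore $G_i\ge rc(u_i^+-ru_i)$ is at least a constant multiple of $c^2$, a contradiction.

Finally,

$$\Phi^+-\Phi=\frac{1+r}{\nu r^2T^2}\sum_Jd_iG_i\ge\eta'\nu .$$

Since Φ is bounded, (8) follows. Hence the gap tends to zero, and every accumulation point is a solution. □

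## 4 A counterexample of matching order

**Theorem 2** *For every $\theta\in(0,1)$ there is a constant $C(\theta)$ with the following property. For every $\rho\in(0,1)$ there is a P-matrix $M\in\mathcal P_*(C(\theta)/\rho^2)$, of order $n$ depending on θ and ρ, such that Algorithm 1 with*

$$\varphi(t)=\sqrt t,\qquad \mathbf q=\mathbf e-M\mathbf e,\qquad \mathbf x^0=\mathbf s^0=\mathbf e$$

*satisfies $(\mathbf x^k)^T\mathbf s^k\ge n/3$ for all $k$.*

The idea is as follows. A decreasing affine function $T$ of the iterate must pass zero before the gap can become small. Three pairs, called registers, are compared with $T$. When one register overtakes $T$, it makes another oscillate a large multiple of $1/\rho$ times. Each oscillation removes a fraction of order ρ from the product of the oscillating pair. That register thus ends far below $T$, and the process repeats when it overtakes $T$ in turn.

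The oscillations require an amplification of order $1/\rho$. A feedback around each register prevents these amplifications from multiplying, which keeps the handicap of order $1/\rho^2$.

### 4.1 The matrix and its handicap

Put

$$h=\frac{800}{1-\sqrt\sigma},\qquad \beta=\frac{\sqrt\sigma}{5h},\qquad R=\frac7\beta,\qquad L=8R^4.$$

These constants depend only on θ, and $L>10^{18}$. Choose an integer $m$ and define $\ell$ and $H$ so that

$$\frac{\rho}{2L^2}<\ell:=2^{-m-2}\le\frac{\rho}{L^2},\qquad H=\frac{400L^2}{\ell}\le\frac{800L^4}{\rho}.$$

We describe an LCP by listing its complementary pairs $(g,\bar g)$. Here $g$ is a component of $\mathbf x$, and $\bar g$ is the corresponding component of $\mathbf s$. Each pair has one equation $g-\bar g=a$, and we call $a$ its *input*. The block index $i$ is taken modulo 3.

| Pair | Input |
|---|---|
| clock $(z,\bar z)$ | $0$ |
| register $(x_i,s_i)$ | $-Hp_i$ |
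| gate $y_i$ | $x_i-T$ |
| gate $r_i$ | $T-4y_{i-1}$ |
| gate $f_{i1}$ | $y_{i-1}-T/2$ |
| gate $f_{i,j+1}$, $1\le j<m$ | $f_{ij}+\bar f_{ij}-2^{-j-3}T$ |
| gate $p_i$ | $y_i-B_i$ |

The abbreviations are

$$T=1-h(1-z),\qquad F_i=f_{im}+\bar f_{im},\qquad B_i=r_i-\frac{F_i+\ell T}{40}.$$

Eliminating the variables $\bar f_{ij}$ from the inputs, in increasing order of $j$, gives a system $\mathbf s=M_0\mathbf x+\mathbf q_0$.

**Lemma 2** *Assign the weight $d=h^2$ to the clock, $d=H^2$ to each $p_i$, $d=m$ to each $f_{ij}$, and $d=1$ to the other pairs. There is an absolute constant $C_0$ such that every solution of $\mathbf s=M_0\mathbf x$ satisfies*

$$\sum d\,(g\bar g)_-\le C_0H^2\sum d\,(g\bar g)_+. \tag{10}$$

*Moreover, $M_0$ is a P-matrix.*

*Proof* All implicit constants in this proof are absolute. Let $E^2=\sum d\,(g\bar g)_+$. In the homogeneous system $T=hz$, so $|T|\le E$.

For each pair, $g\bar g=g(g-a)\ge-a^2/4$. Projecting $g$ onto the segment between $0$ and $a$ gives

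$$g=ta+e,\qquad 0\le t\le1,\qquad e^2\le(g\bar g)_+.$$

All errors $e$ are at most $E$ in absolute value, and the error of $p_i$ is at most $E/H$. By the Cauchy–Schwarz inequality, the absolute errors of $f_{i1},\dots,f_{im}$ sum to at most $E$.

Since $g+\bar g=(2t-1)a+2e$, the inputs of the $f_{ij}$ and the quantity $F_i$ all have the form $by_{i-1}+O(E)$ with $|b|\le1$. Thus

$$B_i=-b_iy_{i-1}+O(E),\qquad -\tfrac1{40}\le b_i\le4+\tfrac1{40}.$$

The equations of $y_i$, $x_i$ and $p_i$ give $y_i=-A_i(y_i-B_i)+O(E)$ for some $A_i\ge0$. Hence

$$y_i=-b_i'y_{i-1}+O(E),\qquad b_i'=\frac{A_i}{1+A_i}\,b_i.$$

We have $1+b_1'b_2'b_3'\ge1-(4.025)^2/40>1/2$, so all $y_i$ are $O(E)$.

Consequently the inputs of $r_i,f_{ij},p_i$ are $O(E)$, and those of $x_i,y_i$ are $O(HE)$. Thus $\sum da^2=O((H^2+m^2)E^2)$, which proves (10) because $m\le H$. If $E=0$, these bounds force $\mathbf x=\mathbf 0$. By (A2), $M_0$ is a P-matrix. □

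### 4.2 Centering and repeating the pairs

Let $0<\delta<1$ be a small number, to be chosen last. Give the registers $1,2,3$ the scales $\omega=2/3,\,4,\,1$, respectively. Give every gate the scale $\omega=\delta$ and the clock the scale $\omega=1$. By (A2), there is a strictly feasible point with $g\bar g=\omega^2$ for every pair. At this point $z=T=1$.

Divide each variable by its value at this point. The resulting LCP has a P-matrix $M_1$ and the feasible point $(\mathbf e,\mathbf e)$. It satisfies (10) with the weights $d\omega^2$.

Choose positive integers $N_\iota$, one for each pair ι, proportional to $d_\iota\omega_\iota^2$ up to a factor of two. Then increase the integer of the clock until it is at least half of $n=\sum N_\iota$. The product of the clock is a square, so this increase does no harm. Thus $\operatorname{diag}(N_\iota)M_1\in\mathcal P_*(\kappa)$ with $\kappa=C_0H^2$.

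Replace pair ι by $N_\iota$ copies, and define $M$ by

$$(M\mathbf x)_{\iota j}=x_{\iota j}-\hat x_\iota+(M_1\hat{\mathbf x})_\iota,\qquad \hat x_\iota=\frac1{N_\iota}\sum_jx_{\iota j}.$$

Then

$$\sum_jx_{\iota j}(M\mathbf x)_{\iota j}=N_\iota\hat x_\iota(M_1\hat{\mathbf x})_\iota+\sum_j(x_{\iota j}-\hat x_\iota)^2.$$

The function $t\mapsto t+4\kappa t_+$ is increasing and subadditive. Hence $M\in\mathcal P_*(C_0H^2)$, which is the handicap bound of Theorem 2. The same identity and (A2) show that $M$ is a P-matrix.

Run Algorithm 1 for $M$ and $\mathbf q=\mathbf e-M\mathbf e$ from $(\mathbf e,\mathbf e)$. By uniqueness of the Newton direction, the copies of each pair stay equal. We describe the run in the variables of Sect. 4.1 and write $\mathrm dg=g^+-g$. With $u=\sqrt{g\bar g}$, relations (4) and (5) hold with

$$w=\alpha(\omega\sqrt\mu-u).$$

The clock satisfies $z^+=(1-\alpha)z+\alpha\sqrt\mu$. By (5) and induction, $u\le\omega z$ for every pair. Therefore $\sigma z^2/2\le\mu\le\sigma z^2$, and $z$ decreases.

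**It suffices to prove that $T$ stays positive.** In that case $z>1-1/800$, and the copies of the clock alone contribute more than $n/3$ to the gap.

Consider a step that starts with $T>0$, and put $c=-\mathrm dT=h\alpha(z-\sqrt\mu)$. Then

$$\alpha\le\frac c{400},\qquad |w|\le\frac{\omega c}{400}\le\frac c{100},\qquad w\ge-\alpha u,\qquad w\ge\beta c-\alpha u\ \text{ for registers}. \tag{11}$$

The Newton equation of a pair with input $a$ can be written as

$$\mathrm dg=\pi\,\mathrm da+\chi w,\qquad \pi=\frac g{g+\bar g}\in(0,1),\qquad \chi=\frac{2u}{g+\bar g}\in(0,1]. \tag{12}$$

From now on, constants, including those in $O(\cdot)$, depend only on θ and ρ. In particular they do not depend on δ or on the multiplicities.

System (12) has the matrix $I-\Pi+\Pi M_0$, where $\Pi=\operatorname{diag}(\pi)$. Its determinant is a convex combination of principal minors of $M_0$, so its inverse is bounded uniformly in Π. Hence **all increments are $O(c)$**.

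By (4) and (11), the two relative changes in a pair sum to at least $-2\alpha$. Therefore:

$$\text{if a pair blocks, its larger variable changes by a relative amount of at least }\rho-2\alpha. \tag{13}$$

For a register, (11) and (12) also give

$$\mathrm dx_i\ge-2\alpha x_i-\frac{x_i}{x_i+s_i}\,H\,\mathrm dp_i. \tag{14}$$

### 4.3 Analysis of one phase

Call an iterate a *checkpoint of type* $(1,2,3)$ if $T>0$ and

$$\frac T2\le x_1\le T-\frac{(1-\rho)T}3,\qquad s_2\ge4T,\qquad x_3\ge\gamma T.$$

Here $\gamma>0$ is a sufficiently small constant. The other types are obtained by shifting the indices cyclically.

**Lemma 3** *Let iterate $k_0$ be a checkpoint of type $(1,2,3)$ with $T=T_0$. Suppose that $u\le\frac32\omega R^3T_0$ there for all registers and gates. If δ is small enough, depending only on θ and ρ, then one of the following holds.*

1. *All later iterates satisfy $T\ge T_0/R$.*
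2. *Some later iterate $k_*$ is a checkpoint of type $(3,1,2)$ with $T\ge T_0/R$. Moreover, each of the pairs $x_3,y_1,r_3,p_3,f_{31},\dots,f_{3m}$ satisfies $u\le\omega T_0$ at some iterate between $k_0$ and $k_*$.*

*Proof* Measure $T$, $c$, $w$ and the variables of the registers and gates in units of $T_0$. Since $T_0\le1$, relations (11)–(14) remain valid. Thus we may take $T_0=1$.

Let $k_*$ be the first index after $k_0$ with $x_3\ge T/2$ or $T<1/R$. If there is none, alternative 1 holds. We therefore assume that $k_*$ exists.

**Step 0: gates and blocks.** While $T\ge-2$, relations (5) and (11) give $u\le2\omega R^3$. So each gate satisfies $g=a_++O(\delta)$ and $\bar g=a_-+O(\delta)$. While $T\ge1/R$, each register satisfies $u\le LT$.

Call a gate *open* if its input is at least a positive constant, and *closed* if its input is at most a negative constant. Only finitely many such constants will occur, and δ is chosen after all of them. By (12), $\mathrm dg=\pi\,\mathrm da+O(\delta c)$. Here π can be replaced by 1 for an open gate and by 0 for a closed gate.

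The ratio test gives $g^+\ge(1-\rho)g$ and $\bar g^+\ge(1-\rho)\bar g$. Hence, provided $T^+\ge-2$,

$$\text{the input of an open or closed gate keeps its sign in the step, and }|a^+|\ge(1-\rho)|a|-O(\delta). \tag{15}$$

Let $Z_1=\{1/2\}$. For $2\le j\le m$, let $Z_j$ be the set of odd multiples of $2^{-j-2}$ in $(3/8,5/8)$. These sets partition the set $Z$ of multiples of ℓ in $(3/8,5/8)$. By induction on $j$,

$$f_{ij}+\bar f_{ij}=T\operatorname{dist}(y_{i-1}/T,Z_j)+O(\delta).$$

The following facts hold whenever $T\ge1/R$.

- **(a)** We have $B_i\le(T-4y_{i-1})_+-\ell T/40+O(\delta)\le T$. If $y_{i-1}\le T$, then $B_i\ge0.99T-4y_{i-1}$.
- **(b)** If $s_i\ge4T$, then $Hp_i\ge T$, so $p_i$ is open. Indeed, $Hp_i<T$ would give $x_i\le T+y_i\le T+B_i+p_i<3T$ and $s_i<4T$.
- **(c)** If $x_i\ge T$, then $Hp_i\le s_i\le L^2T$, so $p_i\le\ell T$. Hence, in all cases, $y_i\le(B_i+\ell T)_++O(\delta)$.
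- **(d)** If $T-4y_{i-1}\le\ell T/90$, then $p_i\ge-B_i\ge\ell T/80$. Thus $s_i\ge5L^2T$ and $x_i\le T/5$.

At $k_0$ we have $y_1=O(\delta)$. Facts (a) and (b) give $y_2\ge0.98T$, and (d) gives $x_3\le T/5$. Together with the definition of $k_*$, this shows that $y_3$ is closed for $k_0\le k<k_*$.

In these steps $T^+\ge-y_3^+=-O(\delta)-O(\delta c)$, so $c\le2$. Thus (15) applies to all steps of the phase, and their values of $c$ sum to at most 3.

We need two further consequences of (12). Following the folds gives

$$|\mathrm dB_i-\mathrm dr_i|\le(|\mathrm dy_{i-1}|+c)/40. \tag{16}$$

Combining the equations of $x_i,y_i,p_i$, whose coefficients we denote by $\pi_x,\pi_y,\pi_p$, gives

$$(1+\pi_p\pi_y\pi_xH)\,\mathrm dp_i=\pi_p\big(\pi_y(c+\chi w)-\mathrm dB_i\big)+O(\delta c). \tag{17}$$

Here $\chi w$ belongs to the register. Since $\mathrm ds_i=\chi w+(1-\pi_x)H\,\mathrm dp_i$, it follows that

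$$\mathrm dB_i\le0\quad\Longrightarrow\quad \mathrm ds_i\ge-c/50. \tag{18}$$

In this situation $s_i/T$ does not decrease, provided that $s_i\ge T/50$ and $T^+>0$.

**Step 1: the first block.** In Steps 1 and 2 let $k_0\le k<k_*$. Since $y_3$ is closed, $B_1\ge0.98T$ and $\mathrm dB_1<0$. By (18), the ratio

$$\xi=s_1/T$$

is nondecreasing. Also $s_1\ge\frac12-\frac{1-T}{50}$, and this holds at $k_*$ too.

If $\xi\le1.9$, then $p_1$ is closed. In that case

$$|\mathrm dx_1|\le c/50,\qquad y_1=(\xi-1)_+T+O(\delta),\qquad -O(\delta c)\le\mathrm dy_1\le1.1c.$$

If in addition $\xi\ge1.01$, then $\mathrm dy_1\ge0.9c$.

If $\xi>1.9$, then $y_1\ge0.8T$. Otherwise $p_1$ would be closed, and this would give $y_1\ge x_1-T\ge0.9T-O(\delta)$.

**Step 2: the second block.** While $\xi\le5/4-\ell/400$, the gate $r_2$ is open, and (16) gives $-5.5c\le\mathrm dB_2<0$. By (18), $s_2\ge4T$ at these iterates. For larger ξ, the same bound follows from (d). So $s_2\ge4T$ and $p_2$ is open throughout.

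By (14) and the ratio test,

$$x_2^+/x_2\ge\max\{1-\rho,\,1-O(c)\}\ge e^{-O(c)}.$$

Since $x_2\ge1$ at $k_0$, the value of $x_2$ at $k_*$ is bounded below by a positive constant independent of γ. We take γ no larger than this constant.

Put $\eta=y_2/T$. If $\xi\le1.2$, then (a)–(c) show that $y_2$ is open and

$$\big|\eta-1+4(\xi-1)_+\big|\le0.011. \tag{19}$$

At these iterates register 2 has $\pi_x\ge1/(2L^2)$. Thus (17) gives

$$|\mathrm dp_2|\le14L^2c/H\le\ell c. \tag{20}$$

If also $\eta\le0.9$, then $\xi\ge1.01$ and $\mathrm dB_2\le-4.5c$. As $\mathrm dy_2=\mathrm dB_2+\mathrm dp_2+O(\delta c)$, we conclude that

$$-6c\le\mathrm dy_2\le-4c\qquad\text{when }\xi\le1.2\text{ and }\eta\le0.9. \tag{21}$$

If $\xi\ge1.2$, then (a) and (c) give $\eta\le0.21$. Consequently $B_3\ge0.15T$, and $p_3$ is closed.

Let $k_1$ be the first index in $[k_0,k_*]$ with $s_1\ge1.2T$, or $k_*$ if there is none. Up to and including $k_1$, the input of $r_2$ is positive by (15). Hence $0.48\le x_1\le T+y_1<1.25T$, and so $T\ge1/3$.

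At $k_1$ we have $\eta<1/4$. If $k_1<k_*$, this was just shown. If $k_1=k_*$, then $x_3\ge T/2$, and it follows from (d). Thus η goes from at least $0.98$ to below $1/4$ between $k_0$ and $k_1$. By (21), each step in this range that starts with $\eta\le0.9$ satisfies

$$\mathrm d\eta=(\mathrm dy_2+\eta c)/T^+\le-3c/T^+. \tag{22}$$

**Step 3: the third register loses its product.** Consider the fold inputs of block 3 with $f+\bar f$ replaced by the exact absolute value of the input. As functions of η, they have different sign patterns on the $2^m$ intervals into which $Z$ divides the line. Neighbouring intervals differ in exactly one sign. By (15), a single step therefore cannot carry η past a point of $Z$ whose distance from η is at least $\ell/4$.

Let $\eta_0$ and $\eta_0+\ell$ be consecutive points of $Z$. Within $[k_0,k_1]$, let $k'$ be the last index with $\eta\ge\eta_0+3\ell/4$, and let $k''$ be the first with $\eta\le\eta_0+\ell/4$. At these two indices, η lies within $\ell/4$ of $\eta_0+\ell$ and of $\eta_0$, respectively.

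Exactly one of these two points belongs to $Z_m$. Hence $F_3/T$ is at most $\ell/4+O(\delta)$ at one index and at least $3\ell/4-O(\delta)$ at the other. In this range $r_3$ and $y_3$ are closed, so

$$s_3=x_3+10L^2(T+F_3/\ell)+O(\delta),\qquad x_3\le T/5.$$

By (22), $T$ changes by a factor of at most $1+\ell$ between $k'$ and $k''$. Thus $s_3$ rises or falls by a factor of at least $1.3$, which implies

$$\sum_{k'\le k<k''}|\mathrm ds_3|/s_3\ge1/5. \tag{23}$$

We next bound the number of these steps. For $k'<k<k''$ we have $\operatorname{dist}(\eta,Z)\ge\ell/4$. Step 1, (12), (16) and (19)–(21) give the following bounds.

| Pair | Larger variable is at least | Its relative change is at most |
|---|---|---|
| $f_{3j}$ | $\ell T/5$ | $35c/(\ell T)$ |
| $p_3$ | $\ell T/41$ | $8c/(\ell T)$ |
| register 3 | $Hp_3$ | $9c/(\ell T)$ |
| $y_3$ | $4T/5$ | $3c/(\ell T)$ |
| $p_2$ | $T/H$ | $14L^2c/T$ |
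| register 2 | $4T$ | $4L^2c/T$ |
| register 1 and the other gates | $T/20$ | $520c/T$ |

For the row of $y_3$ we used $|\mathrm dx_3|\le c/100+(x_3/s_3)H|\mathrm dp_3|$. The relative change of the clock is at most α. Since $L^2\le1/\ell$, all these bounds are at most $35c/(\ell T)$.

Either some pair blocks or $\alpha\ge\rho$. In both cases, (11) and (13) give $c\ge\rho\ell T/36$. By (22), η then decreases by at least $\rho\ell/12$. Therefore $k''-k'\le6/\rho+2\le8/\rho$.

By (23) and the Cauchy–Schwarz inequality, these steps contribute at least $\rho/200$ to $\sum(\mathrm ds_3/s_3)^2$. There are at least $1/(5\ell)$ choices of $\eta_0$, and their sets of steps are disjoint. Hence

$$\sum_{k_0\le k<k_1}(\mathrm ds_3/s_3)^2\ge\frac{\rho}{1000\,\ell}\ge\frac{L^2}{1000}. \tag{24}$$

Suppose that $u=\sqrt{x_3s_3}$ exceeded $1/100$ throughout $[k_0,k_1]$. Then $t=w/u$ would satisfy $|t|\le c\le1$. By (4),

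$$\frac{(u^+)^2}{u^2}=(1+t)^2-\Big(\frac{\mathrm ds_3}{s_3}-t\Big)^2\le1+4c-\frac12\Big(\frac{\mathrm ds_3}{s_3}\Big)^2 .$$

Taking logarithms and using (24) would give $-2\log(100L)\le4-L^2/2000$, which is false.

So $u\le1/100$ at some iterate of $[k_0,k_1]$. By (5) and (11), from then on

$$x_3\le u\le1/50\qquad\text{as long as }T>0. \tag{25}$$

In particular $x_3<T/2$ at $k_1$, and so $k_1<k_*$.

**Step 4: the listed gates lose their products.** For $k_0\le k<k_1$, all gates other than $y_1,f_{3j},r_3,p_3$ are open or closed, and $s_1,s_2\ge T/2$.

Up to $O(\delta)$, the inputs of the remaining gates are $T$ times piecewise linear functions of ξ or η. Their zeros lie at distinct places:

- for $y_1$, at $\xi=1$, where $\eta\ge0.98$;
- for $f_{3j}$, at $\eta\in Z_j$;
- for $r_3$, at $\eta=1/4$;
- for $p_3$, at the root $\eta\in(0.24,0.25)$ of $1-4\eta=(3/8+2\ell-\eta)/40$.

Each of these gates is open or closed at $k_0$, and the run passes its first zero by index $k_1$. Near that zero, all other gates are open or closed. By Step 1, (16) and (21), the input approaching the zero changes by at least $0.9c$ per step.

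Fix one of these gates, a small constant $\zeta>0$, and an integer $N$ with $2R^3\lambda^N\le1/2$. By (15), for small δ the approach to its first zero contains $N$ steps that start with

$$\zeta\Big(\frac{1-\rho}2\Big)^{N+1}\le|a|\le\zeta .$$

In each of them the larger variable of the gate decreases by at least $c/2$. It stays positive, so $c\le3\zeta$.

Choose ζ so small that $\alpha<\rho/4$ in such a step, and that (13) excludes blocking by any pair whose larger variable has one of the constant lower bounds established above. This is possible because all increments are $O(c)$. It excludes the clock, registers 1 and 2, and all the other gates. By (d), it also excludes register 3, unless the chosen gate is $p_3$.

In that last case $\mathrm dp_3<0$. Then (14) gives $\mathrm dx_3>-\rho x_3$, and therefore $\mathrm ds_3=\mathrm dx_3+H\,\mathrm dp_3>-\rho s_3$. So register 3 does not block in this case either.

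Since $\alpha<\rho$, some pair blocks, and it must be the chosen gate. After these $N$ steps, (5) and (11) give

$$u\le2\delta R^3\lambda^N+\delta/400\le\delta .$$

**Step 5: the next checkpoint.** We first bound $x_3$ from below. In a step where (d) applies to block 3, (14) and the ratio test give $x_3^+\ge x_3e^{-O(c)}$.

In any other step before $k_1$, the gate $r_3$ is open and $\mathrm dB_3\ge14c$, so $\mathrm dp_3\le O(\delta c)$. From $k_1$ on, $p_3$ is closed and the same bound on $\mathrm dp_3$ holds. Thus every step of the phase satisfies

$$x_3^+\ge x_3e^{-O(c)}-O(\delta c).$$

Since $x_3\ge\gamma$ at $k_0$, it stays above a positive constant.

For $k_1\le k<k_*$ we have $s_3=x_3+O(\delta)$. Hence $\chi=1-O(\delta)$ for this register, and (11) and (12) give

$$x_3^+\ge(1-\alpha)x_3+\beta c-O(\delta c).$$

The step lengths of the phase sum to less than $1/100$, and $T\ge1/3$ at $k_1$. Therefore $x_3\ge\frac\beta2(\frac13-T)$ at $k_*$.

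Apply (15) to the closed gate $y_3$ in the last step. It shows that, at $k_*$, we have $T>x_3$ and $T-x_3\ge(1-\rho)T/3$. Together with the preceding bound, this gives $T>\beta/7=1/R$.

By the definition of $k_*$, it follows that $x_3\ge T/2$. Now (25) gives $T\le1/25$, so Step 1 yields $s_1\ge0.48\ge4T$. Step 2 gives $x_2\ge\gamma\ge\gamma T$. Thus $k_*$ is a checkpoint of type $(3,1,2)$. Steps 3 and 4 provide the required bounds on $u$. □

### 4.4 Proof of Theorem 2

At the starting point we have $T=1$, $u=\omega$ for every pair, $x_1\le2/3$ and $s_2\ge4$. Facts (a)–(d) use only the bounds on $u$ and $T$, so they apply there. They show in turn that $y_2\ge0.98$, that $x_3\le1/5$, and that $p_1$ is closed. Hence $x_1=2/3-O(\delta)$. Moreover $s_3=O(1)$, so $x_3=1/s_3\ge\gamma$ if γ is small enough. Thus the starting point is a checkpoint.

Apply Lemma 3 repeatedly, shifting the indices each time. Its proof uses the register scales only through $2/3\le\omega\le4$, so it holds for all three types.

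In any three consecutive phases, every register and gate occurs in the list of alternative 2. In each phase, $T$ decreases by a factor of at most $R$. At a checkpoint with $T=T_0$, each of these pairs therefore satisfied $u\le\omega T'$ during a phase that began with $T=T'\le R^3T_0$. For the first three checkpoints, the starting point provides this bound. By (5) and (11), $u$ has grown since then by at most $\omega T'/400$. So the hypothesis of Lemma 3 holds at every checkpoint.

Either some phase never ends, or there are infinitely many phases. In both cases $T>0$ at every iterate. By Sect. 4.2, this proves the theorem with $C(\theta)=C_0(800L^4)^2$. □

**Corollary 1** *Fix $\theta\in(0,1)$ and let $\varphi(t)=\sqrt t$.*

1. *If $\kappa\le1/4$, then Algorithm 1 converges for every $\rho\in(0,1)$, on every $\mathcal P_*(\kappa)$-LCP and from every point of $\mathcal F^+$.*
2. *If $\kappa>1/4$, the same holds for every $\rho<4\sqrt\kappa/(1+4\kappa)$.*
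3. *If $\sqrt{C(\theta)/\kappa}\le\rho<1$, then Algorithm 1 fails to converge on some $\mathcal P_*(\kappa)$-LCP from a point of its central path.*

*Proof* Solve the inequalities of Theorems 1 and 2 for ρ. □

## 5 Conclusions

The ratio-test variant of [2] was introduced to avoid parameters that depend on the handicap. For the square root direction, the dependence reappears in the step fraction. For fixed θ, a fraction of order $1/\sqrt{1+\kappa}$ guarantees convergence in all dimensions, and this order cannot be improved, even for central starting points. At $\rho=0.95$, Theorem 1 covers all sufficient matrices of optimized handicap at most $0.47$.

Several questions remain. Our constant $C(\theta)$ is very large, and we do not know whether it can be chosen independently of θ, or whether the lower bound in (2) is exact. Theorem 1 gives no iteration bound. Finally, Proposition 1 uses an off-centre starting point, so it does not settle the behaviour of $\varphi(t)=t-\sqrt t$ from the central path.

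## A Appendix

### A.1 Notations

Vectors are written in bold, and their products, quotients and functions are taken componentwise. The all-one vector is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. A superscript $+$ denotes the value after a step. The set of strictly feasible points is

$$\mathcal F^+=\{(\mathbf x,\mathbf s)>\mathbf 0:\ \mathbf s=M\mathbf x+\mathbf q\}.$$

A P-matrix is a square matrix whose principal minors are all positive.

### A.2 Known results used in the proofs

**(A1)** [2, Lemma 3] Let $M\in\mathcal P_*(\kappa)$ and $\mathbf x,\mathbf s>\mathbf 0$. The system $\Delta\mathbf s=M\Delta\mathbf x$, $\mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf a$ has a unique solution, and

$$\|\Delta\mathbf x\Delta\mathbf s\|_\infty\le(\tfrac14+\kappa)\,\|\mathbf a/\sqrt{\mathbf x\mathbf s}\|^2 .$$

**(A2)** A matrix $M$ is a P-matrix if and only if $\mathbf x(M\mathbf x)\le\mathbf 0$ implies $\mathbf x=\mathbf 0$. A P-matrix is sufficient, and its LCP is strictly feasible for every $\mathbf q$. For such an LCP, every positive vector equals $\mathbf x\mathbf s$ at exactly one point of $\mathcal F^+$. See [9] and [2, Theorem 3].
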